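\documentclass{siamart171218}

\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,booktabs,algorithm,algorithmic,bm,mathtools}

\newsiamthm{assumption}{Assumption}

\headers{The hidden learning rate of MpSub}{The hidden learning rate of MpSub}
\title{The Hidden Learning Rate and the Noise Floor of MpSub under Minibatch Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\tv}{\tilde{\bm{v}}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\maketitle

\begin{abstract}
The momentum subspace trust-region method \texttt{MpSub} has no learning rate. It tests each step on the minibatch that produced it and then hands the step to the next minibatch as a search direction. We determine what this does to the population loss, for smooth and possibly nonconvex objectives, in the limit of large effective rank and subspace dimension $p$. Let $\nu$ be the gradient norm, $\sigma$ the norm of the minibatch gradient noise, and $\tau$ the Hessian trace. For every choice of the ratio threshold and the radius factors, the accepted steps lower the loss by the amortized amounts $(p-1)(\nu^4-\beta^2\sigma^4)/(2\tau(\nu^2+\sigma^2))$, where $\beta\in[-1,1]$ is the weight of the momentum direction. This is at least the fraction $1-(\sigma/\nu)^4$ of the one-step decrease of optimally tuned MeZO. When the radius factors are close to one and an explicit stability condition holds, \texttt{MpSub} follows, seed by seed, a MeZO trajectory whose learning rate we give in closed form. The loss then decreases exactly while $\nu^2>(1-\eta)\sigma^2$, where $\eta$ is the ratio threshold. Removing the momentum direction multiplies this floor by exactly $1/\eta$.
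\end{abstract}

\section{Introduction}
\label{sec:intro}

Zeroth-order methods such as MeZO \cite{mezo} fine-tune language models from loss values alone, but their learning rate has to be tuned. Wang, Yao, and Xie \cite{mpsub} replace it by a trust-region radius. Their method, \texttt{MpSub}, fits a linear model along the last accepted step and $p-1$ Gaussian directions. They prove convergence of a safeguarded version on a deterministic objective and leave resampled minibatches open. In their experiments it performs about as well as tuned MeZO.

With resampling, the ratio test cannot tell whether a step has merely fitted its own minibatch. The only place where new data examine an old step is the momentum direction, along which the next minibatch measures a derivative. We therefore ask: \emph{which learning rate does this second measurement impose, and how much minibatch noise does it remove?}

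The closest earlier work is that of Cheng, Wu, and Zhu \cite{cheng}, who analyze the previous-direction estimator of Meier et al.\ \cite{meier}. They observe that a short step leaves a derivative along the previous direction, which later steps recover. They deduce upper bounds for deterministic convex problems that are insensitive to the learning rate, up to constant factors. Our telescoping identity is an exact form of their observation that also accounts for noise. Guided random subspaces with minibatches and decaying steps are studied in \cite{ghosh}. For trust regions, noisy oracles lead to upper bounds on the attainable accuracy \cite{cao}, and Dzahini, Shashaani, and Cartis \cite{astra} allow the ratio test to reuse the samples of a subspace model by increasing the sample size adaptively. Same-batch line searches converge under interpolation \cite{vaswani}. These results do not locate the floor at a fixed batch size.

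Exact descriptions are available for other methods. Collins-Woodfin et al.\ \cite{highline} derive high-dimensional limits of SGD with adaptive learning rates, including an idealized line search on the population risk. Paquette and Paquette \cite{paquette} show that fixed heavy-ball momentum only rescales the step of SGD in such a limit. Song et al.\ \cite{song} find the stability thresholds of zeroth-order methods with fixed step and momentum on quadratics, and Beyer and Arnold \cite{beyer} compute steady states of evolution strategies under noise. In \texttt{MpSub}, both the step and the momentum coefficient are set by feedback, and finding their values is the main task.

Let $F$ be the population loss and $\sigma(\bx)$ the typical norm of the minibatch gradient noise. Write
\begin{equation}
\label{eq:local}
\nu=\|\nabla F\|_2,\qquad \tau=\tr\nabla^2F,\qquad S=\sqrt{\nu^2+\sigma^2},\qquad \omega=\sigma^2/S^2 .
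\end{equation}
We first reduce \texttt{MpSub} to a recursion in two scalars. This gives a formula for the decrease of $F$ that holds for all radius factors and thresholds and does not contain the radius (Theorem~\ref{thm:energy}). For slowly adapting radii we then identify the learning rate per direction as
\begin{equation}
\label{eq:rate}
\lambda(\bx)=\frac{\ell(\omega(\bx))}{\tau(\bx)},\qquad
\ell(\omega)=\frac{1-2\omega+\sqrt{(1-2\omega)^2+8(1-\eta)\omega}}{2}
\end{equation}
(Theorem~\ref{thm:shadow}), and we find the noise floors with and without momentum (Theorem~\ref{thm:floor}). We know of no earlier exact learning rate or noise floor for a trust-region method with a same-batch ratio test.

\section{MpSub with Resampled Minibatches}
\label{sec:method}

Put $q=p-1$. The minibatch losses $f_0,f_1,\ldots$ are independent and identically distributed random functions on $\mathbb R^n$ with mean $F$. The matrices $\bZ_{-1},\bZ_0,\ldots\in\mathbb R^{n\times q}$ have independent standard Gaussian entries and are independent of the minibatches.

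\subsection{The iteration}

Algorithm~\ref{alg:mpsub} is the method as run in \cite{mpsub}, without the safeguard used in the analysis there. We have multiplied the directions by $\sqrt n$ and divided the radius by $\sqrt n$, which does not change the iterates. We omit the bounds $\Delta_{\min}$ and $\Delta_{\max}$. The radius will be shown to remain of order $\sqrt{nq}/r$, with $r$ defined in Section~\ref{sec:analysis}, so bounds far from this scale are never active.

\begin{algorithm}[htbp]
\caption{\texttt{MpSub} \cite{mpsub} with one minibatch per iteration}
\label{alg:mpsub}
\begin{algorithmic}[1]
\STATE{\textbf{Input.} $\bx_0$, $\Delta_0>0$, $0<\gamma_1<1<\gamma_2$, $\eta\in(0,1)$. Set $\bm m_0=\bm 0$.}
\FOR{$k=0,1,2,\ldots$}
\STATE{\textbf{Step 1.} Set $t_k=\Delta_k/\sqrt n$ and $\bw_k=\sqrt n\,\bm m_k/\|\bm m_k\|_2$. If $\bm m_k=\bm 0$, let $\bw_k$ be a new standard Gaussian vector; $\bw_0$ is the first column of $\bZ_{-1}$.}
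\STATE{\textbf{Step 2.} Compute $(f_k(\bx_k+t_k\bz)-f_k(\bx_k-t_k\bz))/(2t_k)$ for $\bz=\bw_k$, giving $g_k\in\mathbb R$, and for the columns of $\bZ_k$, giving $\by_k\in\mathbb R^q$. Set $N_k=(g_k^2+\|\by_k\|_2^2)^{1/2}$.}
\STATE{\textbf{Step 3.} If $N_k=0$, set $\rho_k=0$. Otherwise set
\[
\beta_k=-\frac{g_k}{N_k},\quad \bu_k=\beta_k\bw_k-\frac{\bZ_k\by_k}{N_k},\quad
\rho_k=\frac{f_k(\bx_k)-f_k(\bx_k+t_k\bu_k)}{t_kN_k}.
\]}
\STATE{\textbf{Step 4a.} If $\rho_k>0$ (\emph{accepted}), set $\bm m_{k+1}=t_k\bu_k$ and $\bx_{k+1}=\bx_k+\bm m_{k+1}$. Otherwise keep $\bm m_k$ and $\bx_k$.}
\STATE{\textbf{Step 4b.} If $\rho_k\ge\eta$ (\emph{successful}), set $\Delta_{k+1}=\gamma_2\Delta_k$. Otherwise set $\Delta_{k+1}=\gamma_1\Delta_k$.}
\ENDFOR
\end{algorithmic}
\end{algorithm}

We compare it with two methods. The \emph{momentum-free variant} draws $\bw_k$ afresh at every iteration. \emph{MeZO with learning rate $\lambda$}, run on the same minibatches and seeds with vanishing perturbation size, is
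\begin{equation}
\label{eq:mezo}
\bx'_0=\bx_0,\qquad \bx'_{k+1}=\bx'_k-\lambda(\bx'_k)\,\bZ_k\bZ_k^\top\nabla f_k(\bx'_k).
\end{equation}

\subsection{Normalized variables}

A subscript $k$ on a quantity in \eqref{eq:local} denotes its value at $\bx_k$. Let $\bv_k=\nabla F(\bx_k)$ and $\tv_k=\nabla f_k(\bx_k)$, and define
\begin{equation}
\label{eq:variables}
b_k=-\frac{\bv_k^\top\bw_k}{\sqrt q\,S_k},\qquad a_k=\sqrt{1+b_k^2},\qquad
s_k=\frac{\tau_kt_k}{\sqrt q\,S_k},\qquad W_k=\frac{qS_k^2}{2\tau_k}.
\end{equation}
Thus $b_k$ is the population slope left along the previous step, $s_k$ is the radius in natural units, and $W_k$ is the natural unit of decrease. The dynamics will be expressed through
\begin{equation}
\label{eq:psi}
\psi_\omega(b)=\sqrt{1+b^2}-\frac{\omega}{\sqrt{1+b^2}} .
\end{equation}

\section{Theoretical Analysis}
\label{sec:analysis}

We consider a sequence of problems whose effective rank $r$ tends to infinity, in the spirit of the effective-rank assumption of \cite{mezo}. The parameters $\eta,\gamma_1,\gamma_2$ and two constants $L\ge2$ and $T>0$ are fixed. Each problem comes with a matrix $\bA\succeq0$ such that $\|\bA\|_2\le1$ and $\tr\bA=r$. The dimension $n\ge r$ is otherwise unrestricted.

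Put $\|\bx\|_A=(\bx^\top\bA\bx)^{1/2}$. A $C^2$ function $\phi$ is \emph{regular} if, for all $\bx,\by,\bu,\bv$,
\begin{align*}
|\bu^\top\nabla^2\phi(\bx)\bv|&\le L\|\bu\|_A\|\bv\|_A,\\
|\bu^\top(\nabla^2\phi(\bx)-\nabla^2\phi(\by))\bv|&\le L\|\bx-\by\|_A\|\bu\|_A\|\bv\|_A .
\end{align*}
Its Hessian then has the form $\bA^{1/2}\bm M\bA^{1/2}$ with $\|\bm M\|_2\le L$. Hence the Hessian has spectral norm at most $L$, Frobenius norm at most $L\sqrt r$, and trace at most $Lr$. Likewise, $\nabla\phi$ and $r^{-1}\tr\nabla^2\phi$ are $L$-Lipschitz with respect to $\|\cdot\|_A$.

\begin{assumption}
\label{ass:main}
The function $F$ is regular, $\sigma\ge0$ is $L$-Lipschitz with respect to $\|\cdot\|_A$, and there are a Borel set $\Omega\ni\bx_0$ and a sequence $\epsilon_r\to0$ such that the following hold.
\begin{enumerate}
\item[(i)] On $\Omega$ we have $\tau\ge r/L$ and $1/L\le S\le L$.
\item[(ii)] For each fixed $\bx\in\Omega$ and $\bw\in\mathbb R^n$, with probability at least $1-1/r$, the function $f_k$ is regular, $|\tr\nabla^2f_k(\bx)-\tau(\bx)|\le\epsilon_rr$, and $\bm\zeta=\nabla f_k(\bx)-\nabla F(\bx)$ satisfies
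\[
\bigl|\|\bm\zeta\|_2-\sigma(\bx)\bigr|\le\epsilon_r,\qquad
|\bm\zeta^\top\bw|\le L\sqrt{(\log r)/r}\;\|\bw\|_A .
\]
\item[(iii)] We have $q/\log r\to\infty$, $q/\sqrt r\to0$, and $1/L\le s_0\le3/4$.
\end{enumerate}
\end{assumption}

Condition (ii) says that the noise is spread over many directions. For example, let $F$ be any regular function and let a single example have loss $F(\bx)+\bm\xi^\top\bx$, where $\bm\xi\sim\mathcal N(\bm0,\bm\Sigma)$ and $\bm\Sigma\preceq\bA$. For batch sizes $B$ of order at least $r$, Gaussian concentration gives (ii) with $\sigma^2=\tr\bm\Sigma/B$. The noiseless case $\sigma=0$ is also included.

We follow the method up to the time
\[
K=\min\bigl\{\lfloor Tr/q\rfloor,\ \inf\{k:\bx_k\notin\Omega\}\bigr\}.
\]
Since $W_k$ is of order $q/r$, this is the time scale on which $F$ changes by order one. ``With high probability'' means with probability tending to one as $r\to\infty$. All $o(\cdot)$ and $O(\cdot)$ terms have deterministic bounds that are uniform in $k$.

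\subsection{Reduction to a scalar recursion}

We use the Hanson--Wright inequality \cite{rv}: for a symmetric $\bm M$ and a standard Gaussian $\bz$, we have $|\bz^\top\bm M\bz-\tr\bm M|\le C(\|\bm M\|_F\sqrt u+\|\bm M\|_2u)$ with probability at least $1-2e^{-u}$. Apply it on a $1/4$-net of the unit sphere of $\mathbb R^d$ with at most $9^d$ points. For a standard Gaussian $\bY\in\mathbb R^{n\times d}$ this gives, with the same probability,
\begin{equation}
\label{eq:hw}
\|\bY^\top\bm M\bY-(\tr\bm M)\bm I\|_2\le C\bigl(\|\bm M\|_F\sqrt{d+u}+\|\bm M\|_2(d+u)\bigr).
\end{equation}
Set $\bx_{-1}=\bx_0$, $j(k)=\max\{k-\lceil\log r\rceil,-1\}$, and $\bY_k=[\bZ_{j(k)},\ldots,\bZ_k]$.

\begin{lemma}[Concentration]
\label{lem:conc}
Suppose Assumption~\ref{ass:main} holds. With high probability, $b_0=o(1)$,
\begin{equation}
\label{eq:global}
\bigl\|\bA^{1/2}[\bZ_0,\ldots,\bZ_{\lfloor Tr/q\rfloor}]\bigr\|_2^2\le C(1+T)r,
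\end{equation}
and for all $k<K$ the function $f_k$ is regular and
\begin{gather}
\|\tv_k\|_2^2=S_k^2+o(1),\qquad |(\tv_k-\bv_k)^\top\bw_k|=o(\sqrt{q/r})\,\|\bw_k\|_A,\label{eq:c1}\\
\begin{gathered}
\|\bZ_k^\top\tv_k\|_2^2=qS_k^2+o(q),\qquad \|\bZ_k^\top\bv_k\|_2^2=O(q),\\
\bv_k^\top\bZ_k\bZ_k^\top\tv_k=q\nu_k^2+o(q),
\end{gathered}\label{eq:c2}\\
\begin{gathered}
\|\bY_k^\top\bY_k-n\bm I\|_2=o(n),\qquad \|\bY_k^\top\bA\bY_k-r\bm I\|_2=o(r),\\
\|\bY_k^\top\nabla^2\phi(\bx_{j(k)})\bY_k-\tau_{j(k)}\bm I\|_2=o(r)\quad\text{for }\phi\in\{F,f_k\}.
\end{gathered}\label{eq:c3}
\end{gather}
\end{lemma}

\begin{proof}
The variable $b_0$ is centered Gaussian with variance at most $1/q$, and \eqref{eq:global} follows from \eqref{eq:hw} with $\bm M=\bA$.

The minibatch $f_k$ is independent of the past. We may therefore apply Assumption~\ref{ass:main}(ii) at $(\bx_k,\bw_k)$, at $(\bx_k,\bv_k)$, and at $\bx_{j(k)}$ whenever these iterates lie in $\Omega$. This gives \eqref{eq:c1}, together with $\bv_k^\top\tv_k=\nu_k^2+o(1)$ and $\tr\nabla^2f_k(\bx_{j(k)})=\tau_{j(k)}+o(r)$. The matrix $\bZ_k$ is independent of $(\bv_k,\tv_k)$, so $\chi^2_q$ concentration for $\bv_k$, $\tv_k$, and $\bv_k+\tv_k$ gives \eqref{eq:c2}. Finally, $\bY_k$ is independent of $(\bx_{j(k)},f_k)$ and has $O(q\log r)=o(r)$ columns, so \eqref{eq:hw} with $u=\log r$ gives \eqref{eq:c3}. Each $k$ fails with probability $O(1/r)$, and there are at most $Tr/q=o(r)$ values of $k$.
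\end{proof}

The momentum direction depends on all earlier samples. The next lemma shows that it has the curvature of a new Gaussian direction for as long as $b_k$ and $s_k$ stay in a compact range.

\begin{lemma}[One iteration]
\label{lem:step}
Fix $R\ge L$, and work on the event of Lemma~\ref{lem:conc} with $r$ large. Let $k<K$, and suppose that $a_i\le R$ and $1/R\le s_i\le R$ for all $i\le k$. Then
\begin{equation}
\label{eq:orbit}
\begin{aligned}
\rho_k&=1-\frac{s_k}{2a_k}+o(1),\qquad \omega_{k+1}=\omega_k+o(1),\\
b_{k+1}&=\begin{cases}\psi_{\omega_k}(b_k)-s_k+o(1),&\rho_k>0,\\ b_k,&\rho_k\le0,\end{cases}\\
\log\frac{s_{k+1}}{s_k}&=\begin{cases}\log\gamma_2+o(1),&\rho_k\ge\eta,\\ \log\gamma_1+o(1),&\rho_k<\eta.\end{cases}
\end{aligned}
\end{equation}
Moreover,
\begin{equation}
\label{eq:aux}
\begin{gathered}
\beta_k=\frac{b_k}{a_k}+o(1),\quad N_k=\sqrt q\,S_k(a_k+o(1)),\quad \|\by_k-\bZ_k^\top\tv_k\|_2=o(\sqrt q),\\
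\|\bu_k\|_2^2=n(1+o(1)),\qquad \|\bx_{k+1}-\bx_k\|_A\le2RL^2\sqrt{q/r},
\end{gathered}
\end{equation}
and if the step is accepted, then
\begin{equation}
\label{eq:decrease}
F(\bx_k)-F(\bx_{k+1})=W_k\bigl(2s_k\psi_{\omega_k}(b_k)-s_k^2+o(1)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $\vartheta=1-1/(4R^2)$. We argue by induction on $k$ with three hypotheses. First, the last bound in \eqref{eq:aux} holds for all earlier steps. Second, $\bm m_k\ne\bm0$ if $k\ge1$. Third,
\begin{equation}
\label{eq:memory}
\bw_k=\sum_{-1\le i<k}\bZ_i\bm\theta_i,\qquad \|\bm\theta_i\|_2\le2\vartheta^{J(i,k)},
\end{equation}
where $J(i,k)$ counts the accepted iterations strictly between $i$ and $k$. These hold for $k=0$. They contain only fixed constants, so the $o(1)$ terms below do not accumulate.

\emph{Curvature.} A rejection multiplies $s_i$ by exactly $\gamma_1$, so runs of rejections have bounded length. Hence $\|\bm\theta_i\|_2\le Ce^{-c(k-i)}$ for some constants $C\ge1$ and $c>0$. Let $\bz=\sum_{i\le k}\bZ_i\bm c_i$ be any vector whose coefficients obey this bound. By \eqref{eq:c3}, $\|\bZ_i\|_2\le2\sqrt n$ and $\|\bA^{1/2}\bZ_i\|_2\le2\sqrt r$. The terms with $i<j(k)$ therefore contribute $o(\sqrt n)$ to $\|\bz\|_2$ and $o(\sqrt r)$ to $\|\bz\|_A$. Also $\|\bx_k-\bx_{j(k)}\|_A=O(\sqrt{q/r}\log r)=o(1)$. Thus \eqref{eq:c3} and regularity show that each of
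\begin{equation}
\label{eq:isometry}
\frac{\|\bz\|_2^2}{n},\qquad \frac{\|\bz\|_A^2}{r},\qquad \frac{\bz^\top\nabla^2\phi(\bx)\bz}{\tau_k}
\end{equation}
equals $\sum_i\|\bm c_i\|_2^2+o(1)$, for $\phi\in\{F,f_k\}$ and $\|\bx-\bx_k\|_A\le2RL^2\sqrt{q/r}$. Since $\|\bw_k\|_2^2=n$ for $k\ge1$, we get $\sum_i\|\bm\theta_i\|_2^2=1+o(1)$, which is also true for $k=0$. In particular $\|\bw_k\|_A\le2\sqrt r$.

\emph{Slopes.} We have $t_k\le RL^2\sqrt q/r$. Along a direction with $\|\bz\|_A\le2\sqrt r$, the central difference has error at most $Lt_k^2\|\bz\|_A^3/6=O(q/\sqrt r)=o(1)$. With \eqref{eq:c1} and \eqref{eq:c2}, this gives $g_k=-\sqrt q\,S_k(b_k+o(1))$ and the first line of \eqref{eq:aux}. Substituting in the definition of $\bu_k$,
\begin{equation}
\label{eq:slopes}
\begin{aligned}
-\frac{\tv_k^\top\bu_k}{\sqrt q\,S_k}&=\frac{b_k^2+1}{a_k}+o(1)=a_k+o(1),\\
-\frac{\bv_k^\top\bu_k}{\sqrt q\,S_k}&=\frac{b_k^2+1-\omega_k}{a_k}+o(1)=\psi_{\omega_k}(b_k)+o(1).
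\end{aligned}
\end{equation}

\emph{The trial step.} The squared coefficients of $\bu_k$ sum to $\beta_k^2(1+o(1))+1-\beta_k^2$. So all three quantities in \eqref{eq:isometry} are $1+o(1)$ for $\bz=\bu_k$, and the second line of \eqref{eq:aux} follows. Taylor's formula for $f_k$ along $\bu_k$ now gives the value of $\rho_k$. For $F$ it gives \eqref{eq:decrease} and
\[
-\nabla F(\bx_k+t_k\bu_k)^\top\bu_k=\sqrt q\,S_k\bigl(\psi_{\omega_k}(b_k)-s_k+o(1)\bigr).
\]
Since $s_0\le3/4$, iteration $0$ is accepted. A later rejection leaves $\bx_k$ and $\bw_k$ unchanged, and an acceptance gives $\bw_{k+1}=(1+o(1))\bu_k$. As $\nu$, $\sigma$, and $\tau/r$ change by $o(1)$ in one step, \eqref{eq:orbit} follows.

On acceptance, the old coefficients in \eqref{eq:memory} are multiplied by a factor of modulus at most $\sqrt{1-R^{-2}}+o(1)\le\vartheta$, and the new coefficient has norm at most $2$. On rejection the new coefficient is zero. This completes the induction.
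\end{proof}

By \eqref{eq:slopes}, the minibatch overstates the slope of its own trial direction by $\omega_k/a_k$. This is the only effect of the noise on the normalized recursion.

Call a finite sequence of states $(b_k,s_k,\omega_k)\in\mathbb R\times(0,\infty)\times[0,1]$, with ratios $\rho_k$, an \emph{$\epsilon$-orbit} if $|b_0|\le\epsilon$, $1/L\le s_0\le3/4$, and consecutive states satisfy \eqref{eq:orbit} with every $o(1)$ term at most $\epsilon$ in modulus. We next remove the boundedness hypothesis from Lemma~\ref{lem:step}.

\begin{lemma}[Bounded orbits]
\label{lem:bounded}
There are $R\ge L$ and $\epsilon>0$, depending only on $L,\eta,\gamma_1,\gamma_2$, such that all states of every $\epsilon$-orbit satisfy $a_k\le R$ and $1/R\le s_k\le R$. Consequently, with high probability, these bounds and \eqref{eq:orbit}--\eqref{eq:decrease} hold for all $k<K$.
\end{lemma}

\begin{proof}
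Let $Q$ be large, let $\delta_0=\min_i|\log\gamma_i|$, and take $\epsilon\le\min\{1/Q,\eta/2,(1-\eta)/4,\delta_0/2\}$. Write $h_k=s_k/a_k$. An iteration is successful if $h_k\le1-\eta$ and unsuccessful if $h_k\ge2-\eta/2$. Hence
\begin{equation}
\label{eq:sbounds}
\min\{1/L,\gamma_1^2(1-\eta)\}\le s_k\le2\gamma_2^2\max\{1,a_0,\ldots,a_{k-1}\}.
\end{equation}
An accepted iteration has $h_k<2+2\epsilon$ and
\begin{equation}
\label{eq:agrowth}
a_{k+1}\le1+|b_{k+1}|\le|1-h_k|\,a_k+3 .
\end{equation}
So $a_{k+1}\le a_k+5$ whenever $a_k\le Q$, whether or not the step is accepted.

Suppose that $k$ is the first index with $a_k>Q$, and let $J=\lfloor\sqrt Q\rfloor$. Since $a_0\le2$, we have $k\ge J$, and $a_i\ge Q-5J$ for $k-J\le i\le k$. For each $i$ with $k-J\le i<k$,
\[
h_i\le8/\sqrt Q\qquad\text{or}\qquad h_i\ge2-8/\sqrt Q .
\]
This follows from \eqref{eq:agrowth} if $i$ is accepted, and from $h_i\ge2-2\epsilon$ if it is rejected. In this range $h_{i+1}/h_i\in[\gamma_1^2/2,2\gamma_2^2]$, so for large $Q$ the same alternative holds throughout. The $J$ iterations are then all successful or all unsuccessful, and $|\log(s_k/s_{k-J})|\ge J\delta_0/2$. By \eqref{eq:sbounds}, the left side is $O(\log Q)$, a contradiction for large $Q$. Thus $a_k\le Q$ always, and \eqref{eq:sbounds} provides $R$.

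The last assertion follows by induction. If the states up to $k$ form an $\epsilon$-orbit, they obey the bounds, and Lemma~\ref{lem:step} extends the orbit by one step.
\end{proof}

\subsection{Decrease for arbitrary trust-region parameters}

The decrease \eqref{eq:decrease} depends strongly on the radius. However, whatever a step leaves unused, by stopping short or by overshooting, reappears in $b_{k+1}^2$. Let $\mathcal A$ denote the set of accepted iterations.

\begin{theorem}[Amortized decrease]
\label{thm:energy}
Suppose Assumption~\ref{ass:main} holds, and let $\eta\in(0,1)$ and $0<\gamma_1<1<\gamma_2$ be arbitrary. With high probability, for all $k\le K$,
\begin{equation}
\label{eq:energy}
F(\bx_0)-F(\bx_k)=\sum_{i\in\mathcal A,\ i<k}\frac{q}{2\tau_i}\cdot\frac{\nu_i^4-\beta_i^2\sigma_i^4}{\nu_i^2+\sigma_i^2}+o(1).
\end{equation}
The sum has at least $\pi k-o(r/q)$ terms, where $\pi=\log(1/\gamma_1)/\log(\gamma_2/\gamma_1)$.
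\end{theorem}

\begin{proof}
Squaring \eqref{eq:psi} gives
\[
\psi_\omega(b)^2=b^2+(1-\omega)^2-\omega^2\frac{b^2}{1+b^2}.
\]
Since $2s\psi-s^2=\psi^2-(\psi-s)^2$, equations \eqref{eq:orbit}--\eqref{eq:decrease} yield
\[
F(\bx_i)-F(\bx_{i+1})=W_i(b_i^2-b_{i+1}^2)+\mathbf 1_{\{i\in\mathcal A\}}W_i\bigl((1-\omega_i)^2-\omega_i^2\beta_i^2+o(1)\bigr).
\]
For a rejected iteration both sides vanish. We have $W_i=O(q/r)$, $W_{i+1}-W_i=o(q/r)$, and $|b_i|\le R$. Summation by parts over at most $Tr/q$ indices therefore gives $\sum_iW_i(b_i^2-b_{i+1}^2)=o(1)$. The remaining terms give \eqref{eq:energy}.

If $k_+$ of the first $k$ iterations are successful, then
\[
k_+\log\gamma_2+(k-k_+)\log\gamma_1=\log(s_k/s_0)+o(r/q)=o(r/q).
\]
Thus $k_+=\pi k+o(r/q)$, and successful iterations are accepted.
\end{proof}

For comparison, take a MeZO step from $\bx_i$ with any learning rate $\lambda=O(1/r)$. By the same Taylor expansion it lowers $F$ by $q(\lambda\nu_i^2-\lambda^2\tau_iS_i^2/2)+o(q/r)$. The best $\lambda$ gives $q\nu_i^4/(2\tau_iS_i^2)$ and requires knowledge of $\tau_i$ and $\omega_i$. The summand in \eqref{eq:energy} is this optimum multiplied by
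\[
1-\beta_i^2(\sigma_i/\nu_i)^4\ \ge\ 1-(\sigma_i/\nu_i)^4 .
\]
The theorem covers the values $\eta=0.1$, $\gamma_1=1/2$, $\gamma_2=2$ of \cite{mpsub}, for which $\pi=1/2$. It also places the noise floor between $\nu=c\sigma$ and $\nu=\sigma$.

\begin{corollary}[Two-sided bound on the floor]
\label{cor:twosided}
In the setting of Theorem~\ref{thm:energy}, the following hold with high probability for all $k\le K$.
\begin{enumerate}
\item[(a)] If $\nu^2\ge\sigma^2+\varepsilon$ and $\tau\le\bar\tau$ on $\Omega$, where $\varepsilon>0$, then
\[
F(\bx_k)\le F(\bx_0)-\frac{\pi\varepsilon qk}{2\bar\tau}+o(1).
\]
\item[(b)] There is $c>0$, depending only on $L,\eta,\gamma_1,\gamma_2$, such that if $\nu\le c\sigma$ on $\Omega$, then $F(\bx_k)\ge F(\bx_0)+cqk/r-o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from $|\beta_i|\le1$. For (b), take $c^2\le1/(4R)$, and note that $1-\omega_i\le c^2$ and $\psi_\omega(b)\le b^2+1-\omega$. If $i\in\mathcal A$ and $|b_i|\le1/(4R)$, then $s_i\ge1/R$ gives $b_{i+1}\le-1/(4R)$. Rejections do not change $b_i$. So, of any two consecutive accepted iterations, one has $|b_i|\ge1/(4R)$ and hence $\beta_i^2\ge1/(20R^2)$. The summands of \eqref{eq:energy} are at most $W_i(c^4-\beta_i^2/4)$, and $L^{-3}\le2rW_i/q\le L^3$. For small $c$, each such pair contributes at most $-c'q/r$, where $c'>0$ does not depend on $c$. The count of accepted steps completes the proof.
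\end{proof}

\subsection{The hidden learning rate}

To find $\beta_k$ we let the radius adapt slowly, so that $b_k$ can equilibrate. Define
\begin{equation}
\label{eq:omegac}
\kappa=\sqrt{1+\eta^2}-\eta,\qquad \omega_c=\frac1{\kappa+\kappa^2}=\frac1{1+(1-2\eta)\kappa}.
\end{equation}
We will require $\omega<\omega_c$. This is no restriction when $\eta>1/2$. For every $\eta$ we have $\omega_c>1/(2-\eta)$, so the condition holds in a region strictly larger than $\{\nu^2\ge(1-\eta)\sigma^2\}$.

\begin{lemma}[Equilibrium]
\label{lem:equilibrium}
Let $s>0$, $\omega\in[0,1]$, and $\Phi(b)=\psi_\omega(b)-s$.
\begin{enumerate}
\item[(a)] The map $\Phi$ has a unique fixed point $\bar b(s,\omega)$, which is continuous in $(s,\omega)$. The ratio $\bar\rho=1-s/(2(1+\bar b^2)^{1/2})$ decreases strictly from $1$ to $0$ as $s$ runs over $(0,\infty)$.
\item[(b)] The solution $s^*(\omega)$ of $\bar\rho=\eta$ is continuous. At $s=s^*(\omega)$, the value $\beta^*(\omega)$ of $\bar b/(1+\bar b^2)^{1/2}$ satisfies
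\begin{equation}
\label{eq:betastar}
\ell(\omega)=1-\omega(1+\beta^*)=\frac{2(1-\eta)}{1-\beta^*}.
\end{equation}
\item[(c)] If $s\le3/4$, the iterates of $\Phi$ started at $0$ converge to $\bar b$.
\item[(d)] If $\omega<\omega_c$ and $s\le\max\{3/4,s^*(\omega)\}$, then $|\psi_\omega'(\bar b)|<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\beta=b/\sqrt{1+b^2}$ and $l=1-\omega(1+\beta)$. The fixed-point equation and the ratio become
\[
s=l\sqrt{\frac{1-\beta}{1+\beta}},\qquad \bar\rho=1-\frac{(1-\beta)l}{2}.
\]
On the interval $\{\beta\in(-1,1):l>0\}$, the first expression has negative derivative and falls from $\infty$ to $0$. The second has positive derivative and rises from $0$ to $1$. With the implicit function theorem, this proves (a) and the continuity of $s^*$. At $s^*$ we have $(1-\beta)l=2(1-\eta)$. Multiplying by $\omega$ gives
\begin{equation}
\label{eq:quadratic}
l(l+2\omega-1)-2\omega(1-\eta)=0,
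\end{equation}
whose only positive root is $\ell(\omega)$. This proves (b).

We have $\psi_\omega'(b)=\beta(1+\omega(1-\beta^2))$. If $s\le1-\omega$, then $\Phi(0)\ge0$, $\bar b\ge0$, and $\Phi$ is increasing on $[0,\infty)$, so the iterates increase to $\bar b$. If $1-\omega<s\le3/4$, then on $[-3/4,3/4]$ we have $-3/4\le\Phi\le1/4+\omega/5$ and $|\Phi'|\le0.984$. So $\Phi$ is a contraction of this interval. This proves (c).

The inequality $|\psi'_\omega(\bar b)|<1$ is equivalent to $\omega|\beta|(1+|\beta|)<1$. It holds when $\beta\ge0$, because $l>0$. Since $\beta$ decreases with $s$, if it holds for one $s$ then it holds for all smaller $s$. The proof of (c) covers $s\le3/4$, so only the case $s=s^*$ with $\beta<0$ remains. There
\[
\omega(1-\beta^2)=2\eta-1+|\beta|,\qquad |\psi_\omega'(\bar b)|=|\beta|(2\eta+|\beta|).
\]
As $\kappa(2\eta+\kappa)=1$, failure of (d) would give $|\beta|\ge\kappa$. This would force $\omega\ge(1/\kappa-1)/(1-\kappa^2)=\omega_c$.
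\end{proof}

\begin{lemma}[Tracking]
\label{lem:tracking}
Let $\bar\omega\in[0,1]$ satisfy $\bar\omega<\omega_c$, and let $\chi>0$. There is $\delta>0$ with the following property. If $\max_i|\log\gamma_i|\le\delta$, then there are $\epsilon>0$ and $k_1\ge1$ such that every $\epsilon$-orbit with $\omega_k\le\bar\omega$ accepts all its steps and satisfies
\begin{equation}
\label{eq:tracking}
\Bigl|\frac{b_k}{a_k}-\beta^*(\omega_k)\Bigr|\le\chi,\qquad
\Bigl|\frac{s_k}{a_k}-2(1-\eta)\Bigr|\le\chi\qquad\text{for }k\ge k_1 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\bar b_k=\bar b(s_k,\omega_k)$ and $e_k=\log(s_k/s^*(\omega_k))$. Consider the compact set
\[
\mathcal K=\bigl\{(s,\omega):0\le\omega\le\bar\omega,\ e^{-\mu}\min\{1/L,s^*(\omega)\}\le s\le e^{\mu}\max\{3/4,s^*(\omega)\}\bigr\}.
\]
By Lemma~\ref{lem:equilibrium}(d), we can choose $0<\mu\le\log(4/3)$, $\vartheta<1$, and $\xi>0$ such that $|\psi_\omega'(b)|\le\vartheta$ whenever $(s,\omega)\in\mathcal K$ and $|b-\bar b(s,\omega)|\le\xi$. Call a state \emph{good} if $(s_k,\omega_k)\in\mathcal K$ and $|b_k-\bar b_k|\le\xi$.

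Choose $0<\mu'\le\mu/2$ and decrease $\xi$ so that good states with $|e_k|\le2\mu'$ satisfy \eqref{eq:tracking}. By Lemma~\ref{lem:equilibrium}(a) and compactness, we can decrease $\xi$ again so that, for $\epsilon\le\xi$, every good state satisfies
\begin{equation}
\label{eq:signs}
\rho_k>0,\qquad \rho_k<\eta\ \text{ if }e_k\ge\mu',\qquad \rho_k>\eta\ \text{ if }e_k\le-\mu'.
\end{equation}

\emph{Reaching a good state.} By Lemma~\ref{lem:equilibrium}(c), each $(s_0,\omega_0)\in[1/L,3/4]\times[0,\bar\omega]$ has a time $k_0$ with $|\Phi^{k_0}(0)-\bar b_0|<\xi/2$. This condition is open, so by compactness we may take $k_0\le J_0$ for a fixed $J_0$. If $\delta$ and $\epsilon$ are small, then $|\log(s_k/s_0)|\le\mu$ for $k\le J_0$. These steps have $s_k\le1$ and are accepted. By uniform continuity over $J_0$ steps, the state at $k_0$ is good.

\emph{Remaining good.} Decrease $\delta$, put $\delta_0=\min_i|\log\gamma_i|$, and then decrease $\epsilon$, so that every step from a good state has the following properties:
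\[
|\bar b_{k+1}-\bar b_k|+\epsilon\le(1-\vartheta)\xi,\qquad \delta_0/2\le|e_{k+1}-e_k|\le\mu',
\]
and both $e_k$ and $s_k$ increase on success and decrease otherwise. Then
\[
|b_{k+1}-\bar b_{k+1}|\le\vartheta\xi+\epsilon+|\bar b_{k+1}-\bar b_k|\le\xi .
\]
By \eqref{eq:signs}, whenever $|e_k|\ge\mu'$, the next step reduces $|e_k|$ by at least $\delta_0/2$ without crossing zero. Until the first time that $|e_k|<\mu'$, the radius $s_k$ therefore lies between $s_{k_0}$ and $s^*(\omega_k)$. From that time on, $|e_k|\le2\mu'$. In both phases $(s_k,\omega_k)\in\mathcal K$, so all states after $k_0$ are good by induction. The first phase has bounded length, which defines $k_1$.
\end{proof}

The function $\ell$ is smooth and positive on $[0,1]$. Hence $\beta^*$ is Lipschitz, and $r\lambda$, defined by \eqref{eq:rate}, is bounded and Lipschitz on $\Omega$ with constants depending only on $L$ and $\eta$. We extend $\lambda$ to $\mathbb R^n$ with the same constants, so that \eqref{eq:mezo} is defined everywhere.

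\begin{theorem}[Pathwise equivalence with MeZO]
\label{thm:shadow}
Suppose Assumption~\ref{ass:main} holds and $\omega\le\bar\omega$ on $\Omega$ for a constant $\bar\omega<\omega_c$. Let $\bx_k'$ be the iterates \eqref{eq:mezo} with the learning rate \eqref{eq:rate}. For every $\varepsilon>0$ there is $\delta>0$ such that, whenever $\max_i|\log\gamma_i|\le\delta$,
\[
\limsup_{r\to\infty}\ \mathbb P\Bigl(\max_{k\le K}\|\bx_k-\bx'_k\|_A>\varepsilon\Bigr)\le\varepsilon .
\]
\end{theorem}

\begin{proof}
In this proof, $C$ and $C_1$ depend only on $L$, $T$, and $\eta$. Fix $\vartheta\in(\max_\omega|\beta^*(\omega)|,1)$, and let $\chi>0$ satisfy $\max_\omega|\beta^*(\omega)|+3\chi\le\vartheta$. Take $\delta\le\chi/2$ and $k_1$ from Lemma~\ref{lem:tracking}. If $\bar\omega<1$, we first enlarge it slightly to cover the final state $k=K$.

\emph{Heavy-ball form.} With high probability all steps before $K$ are accepted, and for $k_1\le k<K$,
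\[
\bm m_{k+1}=\tilde\beta_k\bm m_k-\alpha_k\bZ_k\by_k,\qquad
\tilde\beta_k=\beta_k\frac{t_k\sqrt n}{t_{k-1}\|\bu_{k-1}\|_2},\qquad \alpha_k=\frac{t_k}{N_k}.
\]
By \eqref{eq:aux} and \eqref{eq:tracking}, $|\tilde\beta_k-\beta^*(\omega_k)|\le3\chi$ and $|\alpha_k\tau_k-2(1-\eta)|\le2\chi$. Unrolling the recursion gives
\[
\bx_k-\bx_{k_1}=O(1)\,\bm m_{k_1}-\sum_{j=k_1}^{k-1}\Lambda_{j,k}\bZ_j\by_j,\qquad
\Lambda_{j,k}=\alpha_j\sum_{d=0}^{k-1-j}\ \prod_{i=j+1}^{j+d}\tilde\beta_i .
\]
Since $|\omega_i-\omega_j|\le(i-j)\,o(1)$, the product differs from $\beta^*(\omega_j)^d$ by at most $d\vartheta^{d-1}(3\chi+d\,o(1))$. Summing over $d$ and using \eqref{eq:betastar},
\begin{equation}
\label{eq:Lambda}
|\Lambda_{j,k}-\lambda(\bx_j)|\le C(\chi+\vartheta^{k-j})/r .
\end{equation}

\emph{Accumulated error.} Define
\[
\bm E_k=\bx_k-\bx_0+\sum_{j<k}\lambda(\bx_j)\bZ_j\bZ_j^\top\tv_j .
\]
The first $k_1$ iterations and the multiple of $\bm m_{k_1}$ contribute $o(1)$ to $\|\bm E_k\|_A$. The rest is $\sum_{j=k_1}^{k-1}\bZ_j\bm c_j$, where $\bm c_j=\lambda(\bx_j)\bZ_j^\top\tv_j-\Lambda_{j,k}\by_j$. By \eqref{eq:c2}, \eqref{eq:aux}, and \eqref{eq:Lambda}, we have $\|\bm c_j\|_2\le C(\chi+\vartheta^{k-j})\sqrt q/r$. Hence $\sum_j\|\bm c_j\|_2^2\le C(\chi^2/r+q/r^2)$. Now \eqref{eq:global} gives $\max_{k\le K}\|\bm E_k\|_A\le C_1\chi$ with high probability.

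\emph{Stability.} The vector $\bm e_k=\bx_k-\bm E_k-\bx_k'$ satisfies $\bm e_0=\bm0$ and
\[
\bm e_{k+1}=\bm e_k-\bZ_k\bZ_k^\top\bm\mu_k,\qquad
\bm\mu_k=\lambda(\bx_k)\nabla f_k(\bx_k)-\lambda(\bx_k')\nabla f_k(\bx_k').
\]
Let $\mathcal G_k$ be generated by $f_k$ and the history before $\bZ_k$ is drawn. Let $K'$ be the first $k$ at which $k=K$, or $\|\bm E_k\|_A>C_1\chi$, or $\|\tv_k\|_2>2L$, or $f_k$ is not regular. It is a $(\mathcal G_k)$-stopping time, and $K'=K$ with high probability. For $k<K'$ we have $\|\bm\mu_k\|_2\le C(\|\bm e_k\|_A+\chi)/r$, so Gaussian fourth moments give
\begin{align*}
\mathbb E\bigl[\|\bm e_{k+1}\|_A^2\mid\mathcal G_k\bigr]
&=\|\bm e_k\|_A^2-2q\,\bm e_k^\top\bA\bm\mu_k+q(q+1)\|\bm\mu_k\|_A^2+qr\|\bm\mu_k\|_2^2\\
&\le\|\bm e_k\|_A^2+\frac{Cq}{r}\bigl(\|\bm e_k\|_A^2+\chi^2\bigr).
\end{align*}
Thus $(1+Cq/r)^{-k}(\|\bm e_k\|_A^2+\chi^2)$, stopped at $K'$, is a nonnegative supermartingale. The maximal inequality yields
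\[
\mathbb P\Bigl(\max_{k\le K'}\|\bm e_k\|_A>\varepsilon/2\Bigr)\le4e^{CT}\chi^2/\varepsilon^2 .
\]
Choose $\chi$ so that the right side is at most $\varepsilon$ and $C_1\chi\le\varepsilon/2$.
\end{proof}

Without noise, \eqref{eq:rate} equals $1/\tau$ for every $\eta$. The threshold therefore affects the learning rate only through the noise. As $\eta\to1$,
\[
\lambda\longrightarrow\frac1\tau\cdot\frac{\max\{\nu^2-\sigma^2,0\}}{\nu^2+\sigma^2}.
\]
In this limit the method has a built-in decay schedule with a sharp transition at $\nu=\sigma$. That is the point at which the batch size equals the simple gradient noise scale of \cite{mccandlish}.

Equation \eqref{eq:betastar} also gives $\beta^*=2\eta-1-\omega(1-\beta^{*2})\le2\eta-1$. For $\eta<1/2$ the momentum is thus negative. At $\eta=0.1$, each step in equilibrium takes back at least $80\%$ of its predecessor.

\subsection{The exact noise floor}

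Define
\begin{equation}
\label{eq:Gamma}
\Gamma(\omega)=\ell(\omega)\bigl(2-2\omega-\ell(\omega)\bigr),\qquad \Gamma_0(\omega)=4(1-\eta)(\eta-\omega).
\end{equation}

\begin{theorem}[Noise floor]
\label{thm:floor}
Under the assumptions of Theorem~\ref{thm:shadow}, for every $\varepsilon>0$ there is $\delta>0$ such that, whenever $\max_i|\log\gamma_i|\le\delta$, with high probability
\begin{equation}
\label{eq:floorlaw}
\max_{k\le K}\Bigl|F(\bx_0)-F(\bx_k)-\sum_{i<k}\frac{qS_i^2}{2\tau_i}\,\Gamma(\omega_i)\Bigr|\le\varepsilon .
\end{equation}
The same holds for the momentum-free variant with $\Gamma_0$ in place of $\Gamma$. Moreover,
\[
\operatorname{sign}\Gamma=\operatorname{sign}\bigl(\nu^2-(1-\eta)\sigma^2\bigr),\qquad
\operatorname{sign}\Gamma_0=\operatorname{sign}\Bigl(\nu^2-\frac{1-\eta}{\eta}\sigma^2\Bigr).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:betastar}, $\Gamma=(1-\omega)^2-\omega^2\beta^{*2}$. Inserting Lemma~\ref{lem:tracking} into \eqref{eq:energy} gives \eqref{eq:floorlaw} with error $C\chi+o(1)$, where $C$ depends only on $L$ and $T$. We take $\chi$ small.

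For the momentum-free variant, include $\bw_k$ among the columns of $\bZ_k$, noting that $p/q\to1$. The proofs of Lemmas~\ref{lem:conc} and~\ref{lem:step} apply with the momentum term deleted, that is, with $b_k=\beta_k=0$ and $a_k=1$. While $s_k$ stays in a compact subset of $(0,\infty)$, they give the same radius recursion, the ratio $\rho_k=1-s_k/2+o(1)$, and the decrease $W_k(2s_k(1-\omega_k)-s_k^2+o(1))$ on acceptance. So $s_k$ moves monotonically to within a factor $e^{2\delta}$ of $2(1-\eta)$ in a bounded number of steps and stays there. For small $\delta$ it remains bounded away from $0$ and $2$, so all steps are accepted. At $s=2(1-\eta)$ the decrease is $W_k\Gamma_0(\omega_k)$, and summation proves the claim.

Finally, the left side of \eqref{eq:quadratic} at $l=2-2\omega$ has the sign of $2-2\omega-\ell(\omega)$. Its value there is $2(1-\omega)-2(1-\eta)\omega=2(\nu^2-(1-\eta)\sigma^2)/S^2$. Also $\eta-\omega=(\eta\nu^2-(1-\eta)\sigma^2)/S^2$.
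\end{proof}

\section{An Explicit Example}
\label{sec:example}

On an isotropic quadratic, Theorem~\ref{thm:floor} reduces to one differential equation, and both floors are attained.

\begin{corollary}[Isotropic quadratic]
\label{cor:sphere}
Let $F(\bx)=\|\bx\|_2^2/2$ and $f_k(\bx)=F(\bx)+\bm\zeta_k^\top\bx$, where $\bm\zeta_k\sim\mathcal N(\bm0,\sigma^2\bm I/n)$ and $\sigma>0$ is fixed. Suppose that $\|\bx_0\|_2^2=y_0>(1-\eta)\sigma^2/\eta$ is fixed and that Assumption~\ref{ass:main}(iii) holds with $r=n$. Let $n\to\infty$ and then $\gamma_1,\gamma_2\to1$. Then $\|\nabla F(\bx_{\lfloor tn/q\rfloor})\|_2^2$ converges in probability, uniformly on bounded time intervals, to the solution of
\[
\dot y=-(y+\sigma^2)\,\Gamma\Bigl(\frac{\sigma^2}{y+\sigma^2}\Bigr),\qquad y(0)=y_0,
\]
which decreases to $(1-\eta)\sigma^2$. For the momentum-free variant, $\Gamma_0$ replaces $\Gamma$ and the limit is $(1-\eta)\sigma^2/\eta$.
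\end{corollary}

\begin{proof}
The right side is smooth, and the signs in Theorem~\ref{thm:floor} give the behavior of $y$. Since $\omega_c>1/(2-\eta)$, there is $y_-\in(0,(1-\eta)\sigma^2)$ with $\sigma^2/(y_-+\sigma^2)<\omega_c$. Take $\bA=\bm I$ and $\Omega=\{y_-\le\|\bx\|_2^2\le y_0+1\}$. Here $\nu^2=2F$ and $\tau=n$, so \eqref{eq:floorlaw} is Euler's scheme for the equation, with step $q/n$ and cumulative error at most $2\varepsilon$. Gronwall's inequality gives $|\nu_k^2-y(kq/n)|\le C\varepsilon+o(1)$ for $k\le K$. The solution stays away from $y_-$ and $y_0+1$, so $K=\lfloor Tn/q\rfloor$ when $\varepsilon$ is small.
\end{proof}

Table~\ref{tab:values} evaluates the formulas. Without momentum, any floor below $\sigma^2$ costs speed even where the noise is negligible. With momentum, raising $\eta$ lowers the floor and leaves that speed unchanged.

\begin{table}[htb]
\centering
\caption{Limiting values from Theorem~\ref{thm:floor}. These are evaluations of the formulas, not measurements. Speed is relative to the best one-step decrease of MeZO.}
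\label{tab:values}
\small
\begin{tabular}{ccccc}
\toprule
& \multicolumn{2}{c}{Floor $\nu^2/\sigma^2$} & \multicolumn{2}{c}{Speed at $\omega=0$}\\
$\eta$ & \texttt{MpSub} & Momentum-free & \texttt{MpSub} & Momentum-free\\
\midrule
0.1 & 0.9 & 9 & 1 & 0.36\\
0.5 & 0.5 & 1 & 1 & 1\\
0.9 & 0.1 & 0.111 & 1 & 0.36\\
0.99 & 0.01 & 0.0101 & 1 & 0.0396\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

In high dimension, the momentum direction of \texttt{MpSub} lets each minibatch correct the step taken on the previous one. For all thresholds and radius factors, the amortized value of an accepted step is at least the fraction $1-(\sigma/\nu)^4$ of an optimally tuned MeZO step. With a slowly adapting radius, the method is MeZO with the learning rate \eqref{eq:rate}, and its floor is $\nu^2=(1-\eta)\sigma^2$.

The results are asymptotic and carry no rates. They assume $\log r\ll p\ll\sqrt r$, an initial radius of the natural order, and a horizon of $O(r/p)$ iterations. For $\gamma_1=1/2$ and $\gamma_2=2$ we have proved Theorem~\ref{thm:energy} and Corollary~\ref{cor:twosided}, but not the closed forms. The range $\omega\ge\omega_c$ is likewise covered only by those two results, and fixed $p$ remains open. We have not tested Assumption~\ref{ass:main} on language models. The theory makes two predictions that can be checked there at little cost: with radius factors near one, the observable weight $\beta_k$ should be strongly negative at $\eta=0.1$, and a larger $\eta$ should lower the loss plateau.

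\end{document}
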